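# Sharp Temperature Thresholds for Independent Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han (2022) proved that independent Q-learning market makers converge when the Boltzmann temperature $\lambda$ is high enough for a contraction argument. His bound grows with the number of spreads and diverges as the discount factor tends to one. We give a bound that depends on neither, nor on the number $N$ of agents. We then study large markets, where the outcome turns on whether inventory aversion exceeds the lowest spread. Below that level, learning converges at every temperature outside a window of order $1/N$, and both ends of the window are optimal up to constants. Above it, there is a sharp critical temperature $(\theta+o(1))/\ln N$, with $\theta$ explicit. Under the critical temperature, supra-competitive spreads can persist forever.

**Keywords:** Market making, independent Q-learning, inventory risk, stochastic approximation.

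**JEL Classification:** C73, D53, D83.

## 1 Introduction

Christie and Schultz (1994) made the quotes of Nasdaq dealers a matter of antitrust concern. Quotes are now mostly set by algorithms, and learning algorithms can sustain high prices without communicating. This has been documented in product markets (Calvano et al., 2020) and in dealer markets (Cartea et al., 2022; Cont and Xiong, 2024). To predict such outcomes from an equilibrium equation, one must know whether the algorithms converge to its solution.

Han (2022) studied this question for $N$ dealers who choose among $M$ spreads on each side and pay a quadratic inventory penalty with coefficient $\xi$. Each runs stateless Q-learning with temperature $\lambda$ and discount factor $\gamma$. His main result, Theorem 3.2, gives almost sure convergence if
$$
(N-1)M^2\max_{i,w}|R_i(w)|/\lambda+\gamma\le d<1 \tag{1.1}
$$
holds on the segments joining the iterates to the fixed point. Here $R_i(w)$ is the expected reward of action $w$. He also considered $\lambda\sim N^{-u}$ as $N\to\infty$, and left convergence open for $u\ge0$.

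The general criteria we know do not reach this range. Cominetti et al. (2010) treat the same algorithm with $\gamma=0$. Hussain et al. (2023, 2024) treat the frequency-adjusted dynamics of Leslie and Collins (2005), in which $\gamma$ plays no role. When all agents interact, their general bounds require a temperature of order $N$ times the largest effect of one rival. That effect does not vanish in a dealer market.

Competitive prices are known to emerge under other classes of learning rules (Bichler et al., 2024; Nisan and Zerah, 2026; Onger and Foscari, 2026). Ordinary Q-learning is harder, because the values of rarely played actions become stale. Goll et al. (2025) found that large discount factors make it oscillate even in a prisoner's dilemma.

We keep Han's algorithm unchanged. With $K(1)$ and $K(M)$ the lowest and highest spreads, we obtain the following results.

1. Under Han's arrival model, $\lambda>8(K(M)+2\xi)$ gives convergence for all $N$, $M$ and $\gamma$ (Theorem 3.4).
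2. If $\xi<K(1)$ and $N$ exceeds an explicit bound, learning converges whenever $N\lambda\ge\tau_+$ or $N\lambda\le\tau_-/\ln\frac{2}{1-\gamma}$. The constants do not depend on $N$ or $\gamma$ (Theorem 5.2). This covers every exponent $u\ne1$.
3. Both bounds are optimal up to constants. In some markets, the $Q$-values almost surely fail to converge throughout a window of the same form (Theorem 5.3).
4. If $\xi>K(1)$, global convergence holds above $(\theta+o(1))/\ln N$ and fails below $(\theta-o(1))/\ln N$ (Theorem 5.4). It therefore holds for $u\le 0$ and fails for every $u>0$.

Section 2 sets up the market and Section 3 gives the results valid for all $N$. Section 4 contains a two-agent example, Section 5 treats large markets, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Dealer market

There are $N\ge2$ agents and $M\ge2$ spreads $0<K(1)<\dots<K(M)$. Agent $i$ chooses a pair $c_i=(a_i,b_i)$ of ask and bid indices. There are $m=M^2$ actions, and $o=(1,1)$ denotes the most competitive one. Write $A$, $B$ and $C$ for the profiles of asks, bids and actions.

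Agents tied at the best quote divide an order equally. Thus the share $s_i^A$ is $1/n$ if $i$ is one of $n$ agents at the best ask, and zero otherwise. Define $s_i^B$ likewise. Let $X^A,X^B\in\{0,1\}$ indicate the arrival of orders, with probabilities $\mathcal P(A)$ and $\mathcal P(B)$. Han does not specify their joint law, and we take them to be independent given $C$.

For $\xi\ge0$, the reward is
$$
r_i=K(a_i)X^As_i^A+K(b_i)X^Bs_i^B-\xi\,(X^As_i^A-X^Bs_i^B)^2 ,
$$
so that
$$
\mathbb E[r_i|C]=\mathcal P(A)s_i^A\big(K(a_i)-\xi s_i^A\big)+\mathcal P(B)s_i^B\big(K(b_i)-\xi s_i^B\big)+2\xi\,\mathcal P(A)\mathcal P(B)s_i^As_i^B. \tag{2.1}
$$
Put $\Lambda=2K(M)+4\xi$.

Let $v_k$ count the agents quoting spread $k$ on a given side. We assume that the arrival probability on that side is $\pi(v/N)$, where $\pi$ is a function on the simplex with
$$
0<\underline\pi\le\pi\le1,\qquad |\pi(y)-\pi(y')|\le\tfrac{\kappa}{2}\|y-y'\|_1 . \tag{2.2}
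$$
For fixed $N$, every positive arrival probability that treats the agents symmetrically has this form. Han's specification, with the volatility absorbed into the weights, is
$$
\pi(y)=\exp\Big(-\sum_k\omega_ky_k\Big),\qquad 0\le\omega_1\le\dots\le\omega_M. \tag{2.3}
$$
We call $(M,K,\xi,\pi)$ the *market*. It stays fixed when $N$ varies.

## 3 Independent Q-learning

Agent $i$ holds values $q_i(w)$ and plays $w$ with probability
$$
x_i(w)=e^{q_i(w)/\lambda}/Z_i,\qquad Z_i=\sum_{w'}e^{q_i(w')/\lambda}.
$$
Let $V_i=\max_wq_i(w)$ and $0\le\gamma<1$. Only the value of the chosen action changes:
$$
q_{i,t+1}(c_i(t))=(1-\alpha_t)\,q_{i,t}(c_i(t))+\alpha_t\big[r_i(t)+\gamma V_{i,t}\big]. \tag{3.1}
$$
Throughout, the learning rates are deterministic, with $0\le\alpha_t\le1$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Write $Q=(q_1,\dots,q_N)$, and let $R_i(w)=R_i(w;Q)$ be the expected reward of $w$ against the rivals' strategies. A *fixed point* satisfies $q_i(w)=R_i(w)+\gamma V_i$ for all $i$ and $w$.

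**Definition 3.1.** Learning is *globally convergent* if there is exactly one fixed point $Q^*$, and $Q_t\to Q^*$ almost surely for every $Q_0$ and every sequence of learning rates.

By symmetry $Q^*=(q^*,\dots,q^*)$, so this includes the conclusion of Han's theorem.

The mean dynamics of (3.1) are $\dot Q=F(Q)$, where
$$
\dot q_i(w)=x_i(w)\big[R_i(w)+\gamma V_i-q_i(w)\big]. \tag{3.2}
$$
A *complete trajectory* is a bounded solution of (3.2) defined for all $t\in\mathbb R$. Let $\operatorname{osc}$ denote maximum minus minimum, and put $\|Q\|_{\rm sp}=\max_j\operatorname{osc}q_j$.

**Lemma 3.2.** *Let $\mathcal D$ be a set containing all complete trajectories. Suppose that on $\mathcal D$ all the $R_i(w)$ lie in an interval of length $\delta$, and*
$$
|R_i(w;Q)-R_i(w;Q')|\le\frac L\lambda\|Q-Q'\|_{\rm sp}. \tag{3.3}
$$
*If $\lambda>2L/(1-\gamma)$ or $\lambda>\max\{4\delta,6L\}$, then learning is globally convergent.*

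The first alternative is the contraction argument of Cominetti et al. (2010) and Han (2022). The second does not involve $\gamma$. The next lemma shows that the rivals' combined effect stays bounded as $N$ and $M$ grow.

**Lemma 3.3.**

1. *On the whole space one may take $\delta=\Lambda$ and $L=(e^{-1}+2\kappa)\Lambda$. Under (2.3) one may take $L=\Lambda/e$.*
2. *Put $D_0=8e^2m^2(1+\kappa)\Lambda$. If every rival of $i$ plays $o$ with probability at least $1/(em)$, then for all $w$ and $j\neq i$,*
$$
\operatorname{osc}_c\,\mathbb E[r_i\,|\,c_i=w,\ c_j=c]\le D_0/N^2. \tag{3.4}
$$
*On any convex set where $x_j(o)\ge1-\eta\ge1/(em)$ for all $j$, one may take $L=D_0\eta/N$.*

Lemma 3.2 and Lemma 3.3(1) immediately give our first theorem.

**Theorem 3.4.** *Under (2.3), for all $N$, $M$, $\gamma$ and all weights, learning is globally convergent if*
$$
\lambda>\big(K(M)+2\xi\big)\min\Big\{8,\ \frac{4}{e(1-\gamma)}\Big\}.
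$$
*Under (2.2) alone, $\lambda>(4+12\kappa)\Lambda$ suffices.*

For comparison, suppose $\xi<K(1)$. Then (2.1) gives $R_i(o)\ge2\underline\pi(K(1)-\xi)/N$. Hence (1.1) can hold only if
$$
\lambda>M^2\underline\pi\,(K(1)-\xi)/(1-\gamma).
$$

## 4 Motivating example: Two agents

Take $N=M=2$, $\xi=0$, $\pi\equiv1$ and $K(2)=3K(1)$. Suppose the rival quotes the low spread on one side with probability $p$. On that side, the low spread earns $K(1)(p-\frac12)$ more than the high one. Every solution of
$$
\ln\frac p{1-p}=\frac{K(1)}{\lambda}\Big(p-\frac12\Big),
$$
used independently on both sides by both agents, therefore gives a fixed point. There are several solutions when $\lambda<K(2)/12$.

So for $\xi=0$, the order $K(M)$ in Theorem 3.4 cannot be improved in a statement covering all markets and all $N$. The multiplicity arises because half an order at the high spread is worth more than a whole order at the low one. With many agents this comparison reverses, unless a whole order carries too much inventory risk.

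## 5 Large number of agents

### 5.1 Small inventory aversion

Suppose $\xi<K(1)$, and put
$$
\Delta=\underline\pi\,(K(1)-\xi)/2,\qquad N_0=1+M\Lambda/\Delta .
$$

**Lemma 5.1.** *Let $N\ge N_0$. At every point of every complete trajectory, $|R_i(w)|\le2m\Lambda/N$ for all $i$ and $w$. Moreover, for $w\ne o$,*
$$
q_i(o)>q_i(w),\qquad R_i(o)-R_i(w)\ge\Delta/N.
$$

The proof is modelled on iterated elimination of dominated prices. It uses a change of variables that cancels both the discount term and the unequal update frequencies.

**Theorem 5.2.** *Let $\xi<K(1)$ and $N\ge N_0$.*

1. *For every $\lambda$, $\gamma$ and $Q_0$, almost surely $o$ is eventually the unique maximizer of each $q_{i,t}$.*
2. *There are $\tau_-,\tau_+>0$, depending only on the market, such that learning is globally convergent whenever*
$$
N\lambda\ge\tau_+\qquad\text{or}\qquad N\lambda\le\frac{\tau_-}{\ln\frac2{1-\gamma}} .
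$$

By Lemma 5.1, the gaps $q^*(o)-q^*(w)$ lie in $[\Delta/N,4m\Lambda/N]$. The learned strategy therefore tends to the uniform one if $N\lambda\to\infty$, and to $o$ if $N\lambda\to0$. These are the limits described in Han (2022, Theorem 5.2), and the algorithm does reach them.

The excluded window is necessary in general.

**Theorem 5.3.** *Let $\xi=0$, and assume (2.3) with $\omega_1>0$ and $\omega_2-\omega_1>1$. There are $\tau_0>0$ and $N_1$, depending only on the market, with the following property. If $N\ge N_1$ and*
$$
\frac{4m\Lambda}{\ln\frac2{1-\gamma}}\le N\lambda\le\tau_0,
$$
*then the fixed point is unique. Yet for $\alpha_t=t_0/(t_0+t)$, with any $t_0>0$ and any $Q_0$, the sequence $Q_t$ almost surely does not converge.*

The range is nonempty for $\gamma$ close to one. In these markets an agent who explores deters enough orders to lower the rivals' value of $o$, which makes them explore more.

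### 5.2 Large inventory aversion

Let $\mathbf u_l$ be the uniform distribution on $\{l,\dots,M\}$. For $\xi\ge K(1)$ define
$$
\theta=\max_{2\le l\le M}\big(\xi-K(l-1)\big)\,\pi(\mathbf u_l).
$$
Each term is the loss of a lone agent who undercuts such a crowd by one tick. Under (2.3),
$$
\theta=(\xi-K(1))\exp\Big(-\frac{\omega_2+\dots+\omega_M}{M-1}\Big).
$$

**Theorem 5.4.** *Fix a market with $\xi\ge K(1)$, a discount factor $\gamma$, and $\varepsilon>0$. The following holds for all sufficiently large $N$.*

1. *For every $\lambda\ge(\theta+\varepsilon)/\ln N$, learning is globally convergent.*
2. *For every $0<\lambda\le(\theta-\varepsilon)/\ln N$, it is not. More precisely, there is a polytope $\mathcal T$ with nonempty interior, disjoint from its mirror image under the exchange of asks and bids, such that:*
   - *$\mathcal T$ contains a fixed point with $q_1=\dots=q_N$;*
   - *throughout $\mathcal T$, the probability that anyone quotes the lowest bid spread is at most $\varepsilon$;*
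   - *from any interior point, $Q_t$ stays in $\mathcal T$ forever with probability at least $1-\varepsilon$, provided $\sum\alpha_t^2$ is small enough.*

The mechanism in part 2 is that of Dastidar (1995): convex costs make it unprofitable to serve the whole market alone. Part 2 also qualifies Han (2022, Theorem 5.2). When $\xi>K(1)$ and $u>0$, the limits stated there do not hold for every symmetric fixed point.

## 6 Discussions and future works

Entry makes the lowest spread every agent's preferred quote when $\xi<K(1)$, at any temperature and discount factor. When $\xi>K(1)$, excluding the supra-competitive outcomes of Theorem 5.4 at a small temperature takes about $e^{\theta/\lambda}$ dealers.

Several questions remain open. We do not classify the markets that converge inside the window of Theorem 5.2, even for constant $\pi$. At $\xi=K(1)$ we cover only $\lambda\ge\varepsilon/\ln N$. Apart from $\theta$, the constants have not been optimized. Finally, Q-learning with memory is outside our analysis.

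## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Bichler, M., Durmann, J., and Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

Calvano, E., Calzolari, G., Denicolò, V., and Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review*, 110(10):3267–3297.

Cartea, Á., Chang, P., and Penalva, J. (2022). Algorithmic collusion in electronic markets: The impact of tick size. Working paper.

Chao, M.-T. and Strawderman, W. (1972). Negative moments of positive random variables. *Journal of the American Statistical Association*, 67(338):429–431.

Christie, W. G. and Schultz, P. H. (1994). Why do NASDAQ market makers avoid odd-eighth quotes? *Journal of Finance*, 49(5):1813–1840.

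Cominetti, R., Melo, E., and Sorin, S. (2010). A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior*, 70:71–83.

Cont, R. and Xiong, W. (2024). Dynamics of market making algorithms in dealer markets: Learning and tacit collusion. *Mathematical Finance*, 34(2).

Dastidar, K. G. (1995). On the existence of pure strategy Bertrand equilibrium. *Economic Theory*, 5:19–32.

Goll, D., Heitzig, J., and Barfuss, W. (2025). Deterministic model of incremental multi-agent Boltzmann Q-learning: Transient cooperation, metastability, and oscillations. arXiv:2501.00160.

Han, B. (2022). Cooperation between independent market makers. arXiv:2206.05410.

Hussain, A., Belardinelli, F., and Piliouras, G. (2023). Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619.

Hussain, A., Leonte, D., Belardinelli, F., and Piliouras, G. (2024). On the stability of learning in network games with many players. arXiv:2403.15848.

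Leslie, D. S. and Collins, E. J. (2005). Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2):495–514.

Nisan, N. and Zerah, E. (2026). Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

Onger, M. and Foscari, L. (2026). Equilibria and learning in competitive market making. arXiv:2610.30891.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712.

## Appendix A. Proofs of results

The iterates satisfy $\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,\Lambda/(1-\gamma)\}$. They can be written as
$$
Q_{t+1}=Q_t+\alpha_t\big(F(Q_t)+W_{t+1}\big),
$$
where $F$ is locally Lipschitz and the $W_t$ are bounded martingale differences. We use two published results on such recursions.

**(LS)** Almost surely, the set of limit points of $(Q_t)$ is compact and invariant under (3.2). In particular, every limit point lies on a complete trajectory (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7).

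**(NC)** Suppose $F(Q^*)=0$, $F$ is $C^2$ near $Q^*$, and its Jacobian there has an eigenvalue with positive real part. Suppose $t\alpha_t$ eventually stays between two positive constants. Suppose also that $\mathbb E[(h\cdot W_{t+1})^+|\mathcal F_t]$ is bounded below by a positive constant, over all unit vectors $h$, when $Q_t$ is near $Q^*$. Then $\mathbb P(Q_t\to Q^*)=0$ (Pemantle, 1990, Theorem 1).

We also use an elementary *comparison principle*. Let $I$ be $\mathbb R$ or a half-line $(-\infty,t_0]$. Let $y$ be bounded and locally Lipschitz on $I$, with $\dot y\le\rho(t)(\bar y-y)$ almost everywhere and $\inf\rho>0$. Then $y\le\bar y$ on $I$, since otherwise $y$ would grow at least linearly as $t\to-\infty$.

On a complete trajectory all $x_i(w)$ are bounded away from zero. Therefore, on $I$,
$$
\inf_I\big(R_i(w)+\gamma V_i\big)\le q_i(w)\le\sup_I\big(R_i(w)+\gamma V_i\big). \tag{A.1}
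$$
It follows that, for every $w$,
$$
\inf_IR_i(w)\le(1-\gamma)V_i\le\sup_I\max_{w'}R_i(w'). \tag{A.2}
$$
Finally, for almost every $t$ we have $\dot V_i=x_i(w^+)[R_i(w^+)-(1-\gamma)V_i]$, where $w^+$ maximizes $q_i$.

### A.1 Proof of Lemma 3.2

Brouwer's theorem gives a fixed point $Q^*$. By (LS), it suffices to show that every complete trajectory equals $Q^*$. This also gives uniqueness.

Put $h=Q-Q^*$, $\Omega=\sup_t\|h\|_{\rm sp}$ and $\epsilon=L\Omega/\lambda$. Each $R_i(w)$ stays within $\epsilon$ of its value at $Q^*$, so (A.1) gives
$$
\sup_t\|h\|_\infty\le\epsilon/(1-\gamma). \tag{A.3}
$$
It is thus enough to prove $\Omega=0$. Since $\Omega\le2\epsilon/(1-\gamma)$, this holds if $\lambda>2L/(1-\gamma)$.

Now suppose $\lambda>\max\{4\delta,6L\}$. Fix an agent and omit its index. Put $g=(1-\gamma)V$ and $d_w=V-q(w)$. By (A.2), $g$ lies in the same interval of length $\delta$ as the rewards. Hence, almost everywhere,
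$$
\dot d_w=x(w)\big[e^{d_w/\lambda}(R(w^+)-g)+g-R(w)-d_w\big]\le x(w)\big[\delta e^{d_w/\lambda}-d_w\big].
$$
The last bracket is negative near $\bar d=\lambda\ln\frac32$, because $\frac32\delta<\frac38\lambda<\bar d$. So $d_w$ cannot cross $\bar d$ upwards.

If $d_w(t_1)>\bar d$, then $d_w\ge\bar d$ at all earlier times. At those times $\dot q(w)\ge x(w)(\bar d-\delta)$, which contradicts boundedness. Thus $d_w\le\bar d$ always, and any two probabilities of one agent have ratio at most $3/2$.

Let $f_w=R(w)-g+d_w$, so that $\dot q(w)=x(w)f_w$. This quantity vanishes at $Q^*$. Its three terms differ from their values there by at most $\epsilon$, $\epsilon$ and $\Omega$, where the second bound comes from (A.3). So $|f_w|\le2\epsilon+\Omega$.

For $y=h(w)-h(w')$ we have $f_w-f_{w'}\le2\epsilon-y$. The ratio bound now gives
$$
\dot y=x(w)f_w-x(w')f_{w'}\le\min\{x(w),x(w')\}\Big[2\epsilon-y+\tfrac12(2\epsilon+\Omega)\Big].
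$$
By comparison, $\Omega\le3\epsilon+\Omega/2$. Hence $\Omega\le6L\Omega/\lambda$, which forces $\Omega=0$. ∎

### A.2 Proof of Lemma 3.3

Fix $c_i=w=(a,b)$ and write $\bar r=\mathbb E[r_i|C]$. The derivative of $R_i(w)$ in a direction $h$ is
$$
\frac1\lambda\sum_{j\ne i}\operatorname{Cov}\big(\bar r,h_j(c_j)\big). \tag{A.4}
$$
We bound this expression and integrate along segments.

**Part 1.** The value of $\delta$ follows from $-\xi\le r_i\le2K(M)$.

If $Y\in[0,1]$ has mean $\phi$, then $(Y-\phi)^+\le Y(1-\phi)$. Therefore
$$
|\operatorname{Cov}(Y,h_j)|\le\tfrac12\operatorname{osc}(h_j)\,\mathbb E|Y-\phi|\le\phi(1-\phi)\operatorname{osc}(h_j). \tag{A.5}
$$
Using $1/(n+1)=\int_0^1\zeta^n d\zeta$, as in Chao and Strawderman (1972), we have
$$
s_i^A=\int_0^1\prod_{j\ne i}\big(\mathbf 1_{\{a_j>a\}}+\zeta\mathbf 1_{\{a_j=a\}}\big)\,d\zeta, \tag{A.6}
$$
and similarly for $s_i^B$.

Expand (2.1) into five terms. Their coefficients have absolute values summing to at most $\Lambda$. By (A.6), each term is its coefficient times an average of expressions
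$$
J\prod_{j\ne i}\psi(c_j),\qquad 0\le\psi\le1,\qquad J\in\{\mathcal P(A),\ \mathcal P(B),\ \mathcal P(A)\mathcal P(B)\}.
$$
Put $\phi_j=\mathbb E\psi(c_j)$ and $S=\sum_{j\ne i}(1-\phi_j)$.

Given all actions except $c_j$, write $J$ as its minimum over $c_j$ plus a remainder in $[0,2\kappa/N]$. Apply (A.5) to both parts and average over the other actions. This gives
$$
\Big|\operatorname{Cov}\Big(J\prod_{k\ne i}\psi(c_k),\,h_j\Big)\Big|\le\Big(\prod_{k\ne i}\phi_k\Big)\Big(1-\phi_j+\frac{2\kappa}N\Big)\operatorname{osc}(h_j).
$$
The sum over $j$ is at most $e^{-S}(S+2\kappa)\|h\|_{\rm sp}\le(e^{-1}+2\kappa)\|h\|_{\rm sp}$.

Under (2.3), $J$ is itself a product of $[0,1]$-valued functions of single actions. Absorbing these into $\psi$ removes the term $2\kappa$.

**Part 2.** Condition on all agents other than $i$ and $j$, and let $n$ of them play $o$.

If $n\ge1$, each share of agent $i$ is at most $1/(n+1)$ and varies with $c_j$ by at most $1/(n+1)^2$. Also $J$ varies by at most $2\kappa/N\le2\kappa/(n+1)$. So $\bar r$ varies by at most $2(1+\kappa)\Lambda/(n+1)^2$. This bound is trivially true for $n=0$.

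With $p=1/(em)$, the variable $n$ dominates a Binomial$(N-2,p)$ variable. Hence
$$
\mathbb E\frac1{(n+1)^2}\le\mathbb E\frac{2}{(n+1)(n+2)}\le\frac2{p^2N(N-1)}\le\frac4{p^2N^2},
$$
which proves (3.4).

Two independent copies of $c_j$ differ with probability at most $2\eta$. Writing each covariance in (A.4) in terms of such copies bounds it by $\eta D_0N^{-2}\operatorname{osc}(h_j)$. Summing over $j$ gives $L=D_0\eta/N$. ∎

We record two consequences of (A.6). Let $\nu$ and $\mu$ be the expected numbers of rivals with ask index below $a$ and at most $a$, respectively. Then
$$
\mathbb Es_i^A\le\int_0^1e^{-\nu-(1-\zeta)(\mu-\nu)}d\zeta\le\min\Big\{\frac1\mu,\ e^{-\nu},\ \frac{e^{-\nu}}{\mu-\nu}\Big\}. \tag{A.7}
$$
Next, $|r_i|\le\frac\Lambda2(s_i^A+s_i^B)$. So if the expected numbers of rivals with ask index at most $a$, and with bid index at most $b$, are both at least $\mu$, then
$$
|R_i(a,b)|\le\Lambda/\mu. \tag{A.8}
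$$

### A.3 Proof of Lemma 5.1

For two actions $w,w'$ of agent $i$, put $Y=e^{-q_i(w)/\lambda}-e^{-q_i(w')/\lambda}$. By (3.2),
$$
\dot Y=\frac{[R_i(w')-R_i(w)]-[q_i(w')-q_i(w)]}{\lambda Z_i}. \tag{A.9}
$$
Suppose $R_i(w')-R_i(w)\ge\Delta/N$ at all times. Then $\dot Y$ is bounded below by a positive constant whenever $Y\le0$. If $Y\le0$ at some time, then $Y\to-\infty$ backwards in time, which is impossible. So $q_i(w')>q_i(w)$ at all times.

We prove by downward induction on $k=M,\dots,2$ that, for all $i$ and $b$ and at all times,
$$
R_i(1,b)-R_i(k,b)\ge\Delta/N,\qquad q_i(1,b)>q_i(k,b). \tag{A.10}
$$
Assume this for the indices above $k$, which is vacuous when $k=M$. Each agent then quotes each ask above $k$ less often than ask $1$. So it quotes an ask at most $k$ with probability at least $1/M$. In (A.7) with $a=k$, we therefore have $\mu\ge(N-1)/M\ge\Lambda/\Delta$.

Let $\bar s_1$ and $\bar s_k$ be agent $i$'s expected shares at asks $1$ and $k$. Clearly $\bar s_1\ge1/N$, and Jensen's inequality gives $\bar s_1\ge1/(1+\nu)$.

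We claim that $(1+\nu)\bar s_k\le2/\mu$. If $\nu\le\mu/2$, use the third bound in (A.7) and $(1+\nu)e^{-\nu}\le1$. Otherwise use the second bound and $\nu(1+\nu)e^{-\nu}\le1$. Thus $\bar s_k\le2\bar s_1/\mu$.

The bid term in (2.1) does not depend on the ask, and the cross term lies in $[0,2\xi s_i^A]$. Consequently
$$
R_i(1,b)-R_i(k,b)\ge2\Delta\bar s_1-\tfrac\Lambda2\bar s_k\ge\Delta\bar s_1\ge\Delta/N .
$$
The first paragraph now completes the induction.

The same argument applies to bids, and the two comparisons together give the claims about $o$. In particular $x_j(o)\ge1/m$ for all $j$, so (A.8) gives $|R_i(w)|\le2m\Lambda/N$. ∎

### A.4 Proof of Theorem 5.2

Part 1 follows from (LS) and Lemma 5.1. Indeed, the compact limit set lies in the open set where $o$ is each agent's unique maximizer.

For high temperatures, apply Lemma 3.2 on the convex set where $o$ maximizes every $q_j$. By (A.8) and Lemma 3.3(2), we may take $\delta=4m\Lambda/N$ and $L=D_0/N$. So $\tau_+=7D_0$ works.

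For low temperatures, multiply all rewards, $Q$-values and the temperature by $N$. This leaves (3.2) unchanged. Write
$$
\tau=N\lambda,\qquad \Gamma=\frac1{1-\gamma},\qquad T=e^{\Delta/(2\tau)}.
$$
The hypothesis reads $T\ge(2\Gamma)^{\Delta/(2\tau_-)}$. By choosing $\tau_-$ small, we may assume that $T$ exceeds any fixed multiple of any fixed power of $\Gamma$. Below, $D$ denotes constants depending only on the market.

Fix a complete trajectory. In the new units, Lemma 5.1 and (A.1) give
$$
V_i=q_i(o),\qquad \|Q\|_\infty\le D\Gamma,\qquad R_i(o)-R_i(w)\ge\Delta\quad(w\neq o).
$$
Let $R^\infty$ be the expected reward when everyone plays $o$. Put $V^\infty=\Gamma R^\infty$ and $\bar\eta=N^{-1}\sum_j(1-x_j(o))$. Replacing the rivals' strategies by $o$ one at a time, (3.4) gives $|R_i(o)-R^\infty|\le D_0\bar\eta$. Hence $y=\max_i|V_i-V^\infty|$ satisfies, almost everywhere,
$$
\dot y\le D_0\bar\eta-\frac{y}{m\Gamma}. \tag{A.11}
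$$

**Step 1: exploration is rare on average.** Fix $i$ and $w\ne o$. Let $d=V_i-q_i(w)>0$, let $Y=e^{-q_i(w)/\tau}-e^{-V_i/\tau}$, and put
$$
U=-\tau\ln Y=q_i(w)-\tau\ln(1-e^{-d/\tau}).
$$
Then $U\ge q_i(w)$ always, and $U\le q_i(w)+\Delta/100$ when $d\ge\Delta/2$. By (A.9),
$$
\dot U=-\frac{x_i(o)}{e^{d/\tau}-1}\big[R_i(o)-R_i(w)-d\big].
$$
The fraction is at least $x_i(w)$. We have $\dot U\le0$ for $d\le\Delta$. For $d>\Delta$ we have $\dot U\le d/(e^{d/\tau}-1)\le\Delta/(T^2-1)$. Therefore
$$
\dot U\le-\frac\Delta2x_i(w)\mathbf 1_{\{d\le\Delta/2\}}+\frac{2\Delta}{T^2}. \tag{A.12}
$$

By (A.9) and the boundedness of $Y$, we cannot have $d<\Delta/2$ on a whole left half-line. So any time with $d<\Delta/2$ is preceded by a last time with $d=\Delta/2$, and $U$ has decreased since then. It follows that $|U|\le D\Gamma$ at all times.

Let $I$ be any interval of length $T$. Integrate (A.12) over $I$, and note that $x_i(w)\le1/T$ when $d>\Delta/2$. This gives $\int_Ix_i(w)\le D\Gamma$, and hence $\int_I\bar\eta\le D\Gamma$. Integrating (A.11) then gives $\int_Iy\le D\Gamma^2$.

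Call a time *good* if $y\le\Delta/8$. Since $T$ is large, good times fill at least half of every such interval.

**Step 2: the other values stay low.** We claim that $U\le V^\infty-\Delta/4$ at all times.

Suppose this fails at $t_1$. By (A.12), $U>V^\infty-\Delta/3$ on $I=[t_1-T,t_1]$. At a good time in $I$, the inequality $d>\Delta/2$ would give
$$
U\le V^\infty+\Delta/8-\Delta/2+\Delta/100<V^\infty-\Delta/3 .
$$
So at all good times in $I$ we have $d\le\Delta/2$, and thus $x_i(w)\ge1/(mT)$. Now (A.12) yields
$$
U(t_1-T)\ge U(t_1)+\frac\Delta{4m}-\frac{2\Delta}T\ge U(t_1)+\frac\Delta{8m}.
$$
Repeating the argument from $t_1-T$ makes $U$ unbounded, a contradiction. Hence $q_i(w)\le V^\infty-\Delta/4$ at all times, for all $i$ and $w\ne o$.

**Step 3: every time is good.** If $y\le\Delta/6$, Step 2 shows that all gaps $V_i-q_i(w)$ are at least $\Delta/12$. Then $\bar\eta\le mT^{-1/6}$. By (A.11), $\dot y<0$ almost everywhere on $\{\Delta/8\le y\le\Delta/6\}$.

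Good times occur arbitrarily far in the past, so every time is good. All gaps are therefore at least $\Delta/8$.

These gap inequalities define a convex set containing every complete trajectory. On it, Lemma 3.3(2) applies with $\eta=mT^{-1/4}$. In the original units,
$$
\frac{2L}{\lambda(1-\gamma)}=\frac{2D_0m\Gamma T^{-1/4}}{\tau}=\frac{4D_0m}{\Delta}\,\Gamma\, T^{-1/4}\ln T<1 .
$$
Lemma 3.2 completes the proof. ∎

### A.5 Proof of Theorem 5.3

Let $\tau=N\lambda$. We take $\tau_0$ small and $N_1\ge N_0$ large.

**Uniqueness.** By Lemma 5.1, all gaps $q_i(o)-q_i(w)$ at a fixed point lie in $[\Delta/N,4m\Lambda/N]$. Apply Lemma 3.3(2) on this convex set. Any two fixed points satisfy
$$
\|Q-Q'\|_{\rm sp}\le2D_0m\tau^{-1}e^{-\Delta/\tau}\|Q-Q'\|_{\rm sp}.
$$
For small $\tau_0$ they therefore have the same strategies and rewards. They coincide, since $q_i=R_i+\gamma\max_wR_i(w)/(1-\gamma)$ at a fixed point.

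The unique fixed point $Q^*$ is symmetric. Write $x$ for its strategy and $\eta=1-x(o)$. Then
$$
\eta\le me^{-\Delta/\tau},\qquad m\eta\ge e^{-4m\Lambda/\tau}\ge(1-\gamma)/2. \tag{A.13}
$$

**Instability.** Let $\varrho_w(c)=\mathbb E[r_1|c_1=w,c_2=c]$ at $Q^*$. We first show that
$$
\varrho_o(o)-\varrho_o(c)\ge\varepsilon_0/N^2\qquad(c\ne o), \tag{A.14}
$$
with $\varepsilon_0>0$ depending only on the market.

Since $\xi=0$, the two sides contribute additively. Suppose $n$ of the other $N-2$ agents quote spread $1$ on a given side. When agent 2 moves from spread $1$ to a higher one, agent 1 loses at least
$$
\frac{K(1)P}{n+1}\Big[1-e^{-(\omega_2-\omega_1)/N}-\frac1{n+2}\Big],
$$
where $P\in[\underline\pi,1]$ is the arrival probability before the move.

Fix $p$ with $1/(\omega_2-\omega_1)<p<1$. For large $N$ and $n\ge pN$, this loss is at least a positive constant times $N^{-2}$. For small $\tau_0$ we have $\eta\le(1-p)/2$, so Hoeffding's inequality makes $\mathbb P(n<pN)$ exponentially small in $N$. This proves (A.14).

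Near $Q^*$ we have $V_i=q_i(o)$, so $F$ is smooth. It preserves the subspace $q_1=\dots=q_N$. By (A.4), the trace of its Jacobian on that subspace is
$$
\gamma x(o)-1+\frac{N-1}\lambda\sum_wx(w)^2\sum_cx(c)\big[\varrho_w(w)-\varrho_w(c)\big].
$$
Use (A.14) and $x(o)\ge\frac12$ for the term $w=o$, and (3.4) for the others. For small $\tau_0$, (A.13) shows that the trace is at least
$$
\eta\Big[\frac{\varepsilon_0/8-D_0\eta}{\tau}-1\Big]-(1-\gamma)\ge3m\eta-(1-\gamma)>0 .
$$
So some eigenvalue has positive real part.

**Noise.** At $Q^*$ we have $h\cdot W=\sum_ih_i(c_i)\big(r_i-R_i(c_i)\big)$. Suppose this vanishes almost surely. Because $\omega_1>0$, every action profile and every pattern of arrivals has positive probability.

Let agent $i$ play $o$ and all others play $(2,2)$. Comparing an ask order alone with no order gives $h_i(o)=0$. Next let agent $i$ play $w$ and all others play $o$, with no order. This gives $h_i(w)R_i(w)=0$. Since $R_i(w)>0$, we conclude that $h=0$.

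As $W$ is centered, $\mathbb E(h\cdot W)^+>0$ for every unit vector $h$. By continuity and compactness, a positive lower bound holds uniformly near $Q^*$. Now (NC) gives $\mathbb P(Q_t\to Q^*)=0$. By (LS), convergence to any other point also has probability zero. ∎

### A.6 Proof of Theorem 5.4

All $o(1)$ and $O(\cdot)$ terms refer to $N\to\infty$. They are uniform in $\lambda$ and in the $Q$-values under consideration.

If $\bar y$ is the average of the agents' bid distributions, independence and (2.2) give
$$
\mathbb E|\mathcal P(B)-\pi(\bar y)|\le\kappa\sqrt{M/N}. \tag{A.15}
$$
Fixing one agent's action changes $\bar y$ by $O(1/N)$.

**Part 1.** Fix a complete trajectory.

*Step 1: a bound on the total value.* A share at spread $M$ is $0$ or $1/N$. So (2.1) gives $R_i(M,M)\ge0$ for $N\ge\xi/K(M)$, and (A.2) gives $V_i\ge0$. Almost everywhere,
$$
\dot V_i\le\sum_wx_i(w)R_i(w)^+-\frac{1-\gamma}mV_i .
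$$
The shares on each side sum to one, so $\sum_i\sum_wx_i(w)R_i(w)^+\le2K(M)$. By comparison,
$$
\sum_iV_i\le\frac{2mK(M)}{1-\gamma}\qquad\text{at all times.} \tag{A.16}
$$

*Step 2: established actions remain established.* Define $\beta\in(0,1)$ by $(1-\beta)(\theta+\varepsilon)=\theta+\varepsilon/2$. Put
$$
z=(1-\beta)\lambda\ln N\ge\theta+\varepsilon/2.
$$
Call $w$ *established* at a given time if at least $N^{1-\beta/2}$ agents have $q_i(w)\ge-z$.

By (A.16), all but $O(\ln N)$ of these agents have $V_i\le\lambda$. They play $w$ with probability at least $N^{\beta-1}/(em)$. So when $w$ is established, each agent expects at least $N^{\beta/3}$ rivals to play it. By (A.8),
$$
R_i(w)+\gamma V_i\ge-\Lambda N^{-\beta/3}>-z\qquad\text{for all }i.
$$
Any $q_i(w)$ equal to $-z$ is then strictly increasing. Hence none of these agents can be the first to fall below $-z$, and $w$ remains established.

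The set of established actions is thus nondecreasing in time. It equals a fixed set $E$ on some half-line $I=(-\infty,t_0]$. Since $V_i\ge0$, (A.1) gives
$$
q_i(w)\ge\inf_IR_i(w)\qquad\text{on }I. \tag{A.17}
$$
In particular $(M,M)\in E$.

Let $k$ and $l$ be the smallest ask and bid indices occurring in $E$. For $a\ge k$ and $b\ge l$, (A.8) and (A.17) give $q_i(a,b)\ge-\Lambda N^{-\beta/3}$ on $I$, for all $i$. Therefore $E=\{k,\dots,M\}\times\{l,\dots,M\}$.

*Step 3: every action is established.* At any time in $I$, discard the agents with $V_i>N^{-1/2}$ and those with $q_i(w)\ge-z$ for some $w\notin E$. By (A.16) and the definition of $E$, this discards $o(N)$ agents.

Each remaining agent has $q_i(w)/\lambda=o(1)$ on $E$ and $e^{q_i(w)/\lambda}\le N^{\beta-1}$ off $E$. Its strategy is therefore uniform on $E$ up to $o(1)$. By (A.15), $\mathbb E\mathcal P(B)=\pi(\mathbf u_l)+o(1)$.

Suppose $l\ge2$. For the action $(M,l-1)$, the ask term and the cross term in (2.1) are nonnegative. So on $I$, for all $i$,
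$$
R_i(M,l-1)\ge-(\xi-K(l-1))^+\,\mathbb E\mathcal P(B)\ge-\theta-o(1)>-z .
$$
By (A.17), $(M,l-1)\in E$, a contradiction. Hence $l=1$, and likewise $k=1$.

Thus $o$ is established at all times. By (A.8) and (A.1),
$$
\|Q\|_\infty\le\Lambda N^{-\beta/3}/(1-\gamma)\le\lambda/2 .
$$
On the cube $\|Q\|_\infty\le\lambda/2$ we have $x_j(o)\ge1/(em)$, so Lemma 3.3(2) gives $L=D_0/N$. For large $N$ we have $\lambda>2L/(1-\gamma)$, and Lemma 3.2 applies.

**Part 2.** We may assume $\varepsilon<\theta$. Choose $l$ attaining the maximum that defines $\theta$. Put $\hat w=(1,l)$ and $D_1=3m\Lambda/(1-\gamma)$. Let
$$
z=\begin{cases}\theta-\varepsilon/2,&\lambda\ge N^{-1/2},\\ \underline\pi\theta/2,&\lambda<N^{-1/2}.\end{cases}
$$
In both cases $Ne^{-z/\lambda}=o(1)$. Define $\mathcal T$ by the following inequalities, for all $i$:
$$
\begin{aligned}
0&\le q_i(\hat w)\le D_1/N,\\
-1/N&\le q_i(a,b)\le q_i(\hat w)&&\text{if }b\ge l,\ (a,b)\ne\hat w,\\
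-\Lambda&\le q_i(a,b)\le-z&&\text{if }b<l.
\end{aligned}
$$
This polytope has nonempty interior. It is disjoint from its mirror image, since $q_i(l,1)<0\le q_i(1,l)$ on it. Throughout $\mathcal T$ we have $x_j(\hat w)\ge1/m$, and the probability that anyone uses a bid index below $l$ is at most $mNe^{-z/\lambda}=o(1)$.

*Step 1: the drift points strictly inwards.* Outside an event of exponentially small probability, at least $N/(2m)$ rivals play $\hat w$. So for $b\ge l$, (2.1) gives
$$
R_i(a,b)=\rho_i^A\mathbf 1_{\{a=1\}}+\rho_i^B\mathbf 1_{\{b=l\}}+O(N^{-2}).
$$
Here $\rho_i^A$ and $\rho_i^B$ are the expected spread revenues at ask $1$ and bid $l$. Both are at least $\underline\pi K(1)/(2N)$. Together with (A.8), this gives
$$
0<R_i(\hat w)<(1-\gamma)D_1/N,\qquad -1/N<R_i(w)<R_i(\hat w)
$$
for every $w\ne\hat w$ with bid index at least $l$.

These bounds handle the faces in the first two lines of the definition. On a face $q_i(w)=q_i(\hat w)$, the two probabilities are equal, so
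$$
\dot q_i(\hat w)-\dot q_i(w)=x_i(w)\big[R_i(\hat w)-R_i(w)\big]>0.
$$

For $b<l$, we have $s_i^B=1$ with probability $1-o(1)$, and $\mathbb Es_i^A=O(1/N)$. Hence
$$
R_i(a,b)\le-(\xi-K(l-1))\,\mathbb E\mathcal P(B)+o(1).
$$
If $\lambda\ge N^{-1/2}$, every strategy is uniform on $\{b\ge l\}$ up to $o(1)$. By (A.15), the right side is then $-\theta+o(1)$. If $\lambda<N^{-1/2}$, it is at most $-\underline\pi\theta+o(1)$.

In both cases $R_i(a,b)+\gamma V_i<-z$. Also $R_i(a,b)+\gamma V_i\ge-\xi>-\Lambda$. This handles the remaining faces.

*Step 2: the process is trapped.* Write the constraints of $\mathcal T$ as $\ell(Q)\ge0$ for finitely many affine functions $\ell$. Fix an interior point $Q_0$. By Step 1 and compactness, there is $\rho>0$ such that, for each $\ell$,
$$
\ell(Q_0)\ge\rho,\qquad \nabla\ell\cdot F\ge0\ \text{ on }\ \mathcal T\cap\{\ell\le\rho\}.
$$
For small $\alpha>0$, the map $Q\mapsto Q+\alpha F(Q)$ therefore sends $\mathcal T\cap\{q_1=\dots=q_N\}$ into itself. Brouwer's theorem gives the required fixed point.

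Now let $\sum\alpha_t^2$ be small. Then each step changes each $\ell(Q_t)$ by less than $\rho/3$. By Doob's inequality, with probability at least $1-\varepsilon$, all the martingales $\sum_{s<t}\alpha_s\nabla\ell\cdot W_{s+1}$ stay in $[-\rho/3,\rho/3]$ forever.

On this event, suppose $Q_t$ first leaves $\mathcal T$ at time $t_2$, with $\ell(Q_{t_2})<0$. Let $t_1<t_2$ be the last time with $\ell(Q_{t_1})\ge\rho$. Then $\ell(Q_{t_1+1})>2\rho/3$. From $t_1+1$ to $t_2$, the drift of $\ell$ is nonnegative and the noise contributes at least $-2\rho/3$. So $\ell(Q_{t_2})>0$, a contradiction.

The same statements hold for the mirror image of $\mathcal T$. Hence the fixed point is not unique, and no single point attracts the process almost surely from all initial values. ∎
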